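# Convergence of LMC via Covering Windows: A Short Proof with the SGD Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Message Compensation (LMC) trains graph neural networks (GNNs) on sampled subgraphs and uses stored values for the messages that arrive from outside. Shi, Liang, and Wang (2023) showed, through twelve lemmas, that LMC finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-6})$ iterations. We give a proof that consists of one deterministic induction, one union bound, and the usual descent inequality. The idea is to view the forward and backward passes of an $L$-layer GNN as a single computation with $2L$ stages. Each window of iterations that visits every node then repairs one more stage, whatever was stored before. The same argument improves the iteration bound to $\mathcal O(\varepsilon^{-4})$.

## 1 Introduction

The embedding of a node in a GNN depends on a neighborhood that can grow exponentially with the depth, which makes exact mini-batch gradients expensive. LMC (Shi et al., 2023) avoids this cost by storing the results of earlier forward and backward passes and refreshing them only on the sampled nodes. The main theorem of Shi et al. (2023, Theorem 3) states that LMC finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-6})$ iterations, with a learning rate and convex combination coefficients of order $\varepsilon^4$.

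The difficulty is that a stored value was computed from other stored values, which were already stale. The original proof follows these errors through the whole run. It bounds the drift of the exact values, derives coupled recurrences for the mean squared errors, and solves them layer by layer, once for each pass.

In this paper, we prove the theorem without following the errors through time. We fix an iteration and cut its recent past into $2L$ windows. If every window visits every node, then an induction shows that all stored values are nearly exact. A union bound shows that the opposite event is rare. The drift estimates, the recurrences, and the separate treatment of backward passes all disappear. The resulting bound contains the original theorem and also gives the $\mathcal O(\varepsilon^{-4})$ rate of stochastic gradient descent (SGD).

We work with the update rule and the Lipschitz conditions on which the original proof relies. The main text of Shi et al. admits a more literal reading at two points, and Appendix B shows that the conclusion fails under each.

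## 2 Related Work

We review the earlier analyses and identify the ideas that we borrow.

**Analyses of LMC.** The original proof is in Appendix D of Shi et al. (2023), and Wang et al. (2023) extend the analysis to recurrent GNNs. We know of no proof outside these two papers. Shi et al. (2025) obtain $\mathcal O(\varepsilon^{-4})$ for a different method under a message invariance hypothesis, and they attribute the slower bound for LMC to staleness. Our bound shows that staleness does not affect the exponent.

**Historical Values with Scheduled Updates.** The closest argument to ours is that of Chen et al. (2018) for VR-GCN. They observe that, with frozen weights, historical activations become exact after $L$ epochs, and they use a perturbed form of this fact to prove convergence. Our Lemma 1 adapts their idea. Their algorithm visits every node in every epoch and stores no backward values. We count the backward pass as $L$ further stages and replace epochs by windows of independent batches. Induction over successive rounds of updates is classical for asynchronous iterations (Bertsekas and Tsitsiklis, 1989). Stale backward values under fixed schedules are analyzed by Wan et al. (2022) and Narayanan et al. (2022).

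**SGD with Biased Gradients.** Our last step is the standard descent argument of Ghadimi and Lan (2013). The gradient error enters through its square, as in Ajalloeian and Stich (2020).

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 describes the model.

### 3.1 Notations

The graph has nodes $\mathcal V=[n]=\{1,\dots,n\}$, labeled nodes $\mathcal V_L$, labels $y_i$, and feature matrix $X$. A matrix $H$ of node values has one column $H_i$ for each node. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

### 3.2 Graph Neural Networks

An $L$-layer GNN has parameters $W=(w,\theta^1,\dots,\theta^L)$. Its embeddings and its objective are

$$
H^0=X,\qquad H^l=f_{\theta^l}(H^{l-1}),\quad l\in[L],\qquad 
\mathcal L(W)=\frac1{|\mathcal V_L|}\sum_{i\in\mathcal V_L}\ell_w(H^L_i,y_i),
$$

where $f_{\theta^l}$ is a message passing layer and $\ell_w$ is the loss composed with the output layer.

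## 4 Backward Passes as Further Stages

Section 4.1 merges the two passes into one recursion. Section 4.2 recalls the exact mini-batch gradient that LMC approximates.

### 4.1 One Recursion for Both Passes

The auxiliary variables $V^l=\nabla_{H^l}\mathcal L$ satisfy

$$
V^L=\psi_w(H^L),\qquad V^l=\phi_{\theta^{l+1}}(H^l,V^{l+1}),\quad l\in[L-1].
$$

Here $\psi_w$ is the gradient of the objective with respect to the final embeddings, and $\phi_\theta(H,V)=\nabla_H\langle f_\theta(H),V\rangle$. We list all matrices in the order of their computation:

$$
Z=(Z^1,\dots,Z^{2L})=(H^1,\dots,H^L,V^L,\dots,V^1).
$$

With $Z^{<s}=(Z^1,\dots,Z^{s-1})$, the two passes become

$$
Z^s=F_s(W,Z^{<s}),\qquad s\in[2L]. \tag{1}
$$

Each $F_s$ is one of $f$, $\psi$, and $\phi$, so it depends on $W$ and at most two earlier matrices.

### 4.2 Backward SGD

For a batch $\mathcal B\subseteq\mathcal V$, let $g(\mathcal B;W,Z)$ be the vector with blocks

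$$
g_w=\frac1{|\mathcal B\cap\mathcal V_L|}\sum_{i\in\mathcal B\cap\mathcal V_L}\nabla_w\ell_w(H^L_i,y_i),
\qquad
g_{\theta^l}=\frac n{|\mathcal B|}\sum_{i\in\mathcal B}J_{\theta^l,i}(H^{l-1})\,V^l_i. \tag{2}
$$

Here $J_{\theta^l,i}$ is the transposed Jacobian of the $i$-th column of $f_{\theta^l}$ with respect to $\theta^l$, which Shi et al. denote by $\nabla_{\theta^l}u_{\theta^l}$. When $Z$ solves (1), this is their backward SGD gradient, and the chain rule gives $g(\mathcal V;W,Z)=\nabla\mathcal L(W)$.

## 5 Local Message Compensation

LMC starts from given parameters $W^1$ and *historical values* $\overline Z^{s,0}$. At iteration $k$, it samples a batch $\mathcal B^k$ and performs two steps for each $s=1,\dots,2L$ in turn. First, it refreshes the historical values on the batch:

$$
\overline Z^{s,k}_i=
\begin{cases}
F_s(W^k,\widehat Z^{<s,k})_i, & i\in\mathcal B^k,\\[2pt]
\overline Z^{s,k-1}_i, & \text{otherwise}.
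\end{cases} \tag{3}
$$

Second, it forms the *temporary values*

$$
\widehat Z^{s,k}_i=
\begin{cases}
(1-\beta_i)\overline Z^{s,k}_i+\beta_i\widetilde Z^{s,k}_i, & i\notin\mathcal B^k\text{ has a neighbor in }\mathcal B^k,\\[2pt]
\overline Z^{s,k}_i, & \text{otherwise},
\end{cases} \tag{4}
$$

where $\beta_i\in[0,1]$. The *incomplete up-to-date values* $\widetilde Z^{s,k}$ come from message passing restricted to the batch and its neighbors. We use only their boundedness.

The stage $s=L+1$ needs no storage. There LMC sets $\widehat V^{L,k}=\overline V^{L,k}=\psi_{w^k}(\widehat H^{L,k})$, so every column counts as refreshed.

Finally, LMC updates the parameters with learning rate $\eta>0$:

$$
W^{k+1}=W^k-\eta\,\widetilde g^k,\qquad \widetilde g^k=g(\mathcal B^k;W^k,\widehat Z^k). \tag{5}
$$

This is the recursion analyzed in Appendix D.3 of Shi et al. (2023), with every argument displayed. Appendix B.1 relates it to the formulas in their main text.

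## 6 Theoretical Analysis

Theorem 1 bounds the gradient error of LMC, and Theorem 2 gives its convergence. The complete proofs are in Appendix A.

Let $Z^k=(Z^{s,k})_{s=1}^{2L}$ be the exact solution of (1) at $W^k$. Put $g^k=g(\mathcal B^k;W^k,Z^k)$ and $\beta=\max_i\beta_i$.

**Assumption 1.** There are $\gamma,G>1$ such that the following hold.

1. The batches are independent and uniformly sampled. We need only that averages over $\mathcal B^k$ and $\mathcal B^k\cap\mathcal V_L$ are unbiased for averages over $\mathcal V$ and $\mathcal V_L$, and that each node lies in $\mathcal B^k$ with probability at least $1/n$.
2. The maps $f$, $\phi$, $\psi$, $J$, $\nabla_w\ell_w$, and $\nabla\mathcal L$ are $\gamma$-Lipschitz in each argument, parameters included. For embeddings and auxiliary variables, this is required only on the ball of radius $G$.
3. The norms of $Z^{s,k}$, $\overline Z^{s,k}$, $\widehat Z^{s,k}$, $\widetilde Z^{s,k}$, and $\widetilde g^k$ are at most $G$ for all $s$ and $k$.

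This is Assumption 1 of Shi et al. in the form that their proof needs. They state the conditions on gradients block by block, which changes $\gamma$ and $G$ by a factor of at most $\sqrt{L+1}$. They also bound $\|\nabla\mathcal L\|$, which we do not use. They do not name the first backward map $\psi$, and their Lemma 2 treats its value as constant across iterations. We ask only that it be Lipschitz, and Appendix B.2 shows that this condition cannot be omitted.

Below, $C\ge1$ denotes a constant that depends only on $\gamma,G,L,n$ and may change between statements.

**Theorem 1.** *Under Assumption 1, with $\rho=e^{-1/(2Ln)}$,*

$$
\mathbb E\|\widetilde g^k-g^k\|^2\le C(\eta+\beta^2+\rho^k)\qquad\text{for all }k\ge1.
$$

By the triangle and Jensen inequalities, this also gives the gradient error bound of Shi et al. (2023, Theorem 2).

**Theorem 2.** *Let Assumption 1 hold, let $\Delta=\mathcal L(W^1)-\inf\mathcal L$ be finite, and let $R$ be uniform on $[N]$ and independent of the batches. Then*

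$$
\mathbb E\|\nabla\mathcal L(W^R)\|^2\le\frac{2\Delta}{\eta N}+C\Big(\eta+\beta^2+\frac1N\Big). \tag{6}
$$

*In particular, for $0<\varepsilon\le1$, either of the following choices gives $\mathbb E\|\nabla\mathcal L(W^R)\|\le\varepsilon$:*

$$
\begin{aligned}
\text{(a)}\quad&\eta=\frac{\varepsilon^4}{4C}, &&\beta\le\frac{\varepsilon^4}{4C}, &&N\ge(32\Delta+4)\,C\,\varepsilon^{-6};\\[2pt]
\text{(b)}\quad&\eta=\frac{\varepsilon^2}{4C}, &&\beta\le\frac{\varepsilon}{4C}, &&N\ge(32\Delta+4)\,C\,\varepsilon^{-4}.
\end{aligned}
$$

Choice (a) is the main theorem of Shi et al. (2023, Theorem 3). Choice (b) attains the usual rate of nonconvex SGD and allows larger coefficients $\beta_i$. As in the original proof, the constants grow exponentially with $L$ and polynomially with $n$.

## 7 Conclusion

LMC converges because its stored values belong to a computation of finite depth. After $2L$ windows that cover the graph, the remaining error is controlled by the recent movement of the parameters and by the coefficients $\beta_i$. This observation replaces the error recurrences of the original proof and lowers the iteration bound from $\mathcal O(\varepsilon^{-6})$ to $\mathcal O(\varepsilon^{-4})$.

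## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.
- J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018. arXiv:1710.10568.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
- S. D. Narayanan, A. Sinha, P. Jain, P. Kar, and S. Sellamanickam. IGLU: Efficient GCN training via lazy updates. *ICLR*, 2022. arXiv:2109.13995.
- Z. Shi, X. Liang, and J. Wang. LMC: Fast training of GNNs via subgraph sampling with provable convergence. *ICLR*, 2023. arXiv:2302.00924.
- Z. Shi, J. Wang, Z. Zhuang, X. Liang, B. Li, and F. Wu. Accurate and scalable graph neural networks via message invariance. *ICLR*, 2025. arXiv:2502.19693.
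- C. Wan et al. PipeGCN: Efficient full-graph training of graph convolutional networks with pipelined feature communication. *ICLR*, 2022. arXiv:2203.10428.
- J. Wang, Z. Shi, X. Liang, D. Lian, S. Ji, B. Li, E. Chen, and F. Wu. Provably convergent subgraph-wise sampling for fast GNN training. arXiv:2303.11081, 2023.

## Appendix A. Detailed Proofs

Assumption 1 is in force throughout this appendix.

### A.1 Temporary values after covering windows

Fix $k$ and an integer $m$ with $1\le m\le k/(2L)$. Put $t_s=k-(2L-s)m$ for $0\le s\le 2L$. The *$s$-th window* consists of the $m$ iterations in $(t_{s-1},t_s]$.

**Lemma 1.** *Let $A=4\gamma\sqrt n$ and $\delta=2G(Lm\eta+\beta)$. If every node is sampled in each of the $2L$ windows, then*

$$
\|\widehat Z^{s,t}-Z^{s,k}\|\le A^s\delta\qquad\text{for all }s\in[2L]\text{ and }t_s\le t\le k.
$$

*Proof.* We use induction on $s$. Fix $t\in[t_s,k]$ and a node $i$. Let $\tau\le t$ be the last iteration that refreshed column $i$ of stage $s$. Since $i$ is sampled in the $s$-th window, $\tau>t_{s-1}$. By (1) and (3),

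$$
\overline Z^{s,t}_i-Z^{s,k}_i=F_s(W^\tau,\widehat Z^{<s,\tau})_i-F_s(W^k,Z^{<s,k})_i .
$$

By (5), the parameters differ by at most $2Lm\eta G\le\delta$. There are at most two matrix arguments, and none when $s=1$. Each differs by at most $A^{s-1}\delta$ by the induction hypothesis, which applies because $\tau>t_{s-1}$. Hence the displayed column has norm at most $3\gamma A^{s-1}\delta$.

Equation (4) gives $\|\widehat Z^{s,t}-\overline Z^{s,t}\|\le2G\beta\le\delta$. Combining the $n$ columns, we obtain

$$
\|\widehat Z^{s,t}-Z^{s,k}\|\le3\gamma\sqrt n\,A^{s-1}\delta+\delta\le A^s\delta. \qquad\square
$$

### A.2 Proof of Theorem 1: errors of mini-batch gradients

Let $D=\max_s\|\widehat Z^{s,k}-Z^{s,k}\|$, so that $D\le2G$. Each $J_{\theta^l,i}$ has operator norm at most $\gamma$, because $f$ is $\gamma$-Lipschitz in its parameters. Replacing $Z^k$ by $\widehat Z^k$ therefore changes each summand in (2) by at most $\gamma(1+G)D$. Thus $\|\widetilde g^k-g^k\|\le CD$, and it suffices to bound $\mathbb E D^2$.

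A given node misses a given window with probability at most $(1-1/n)^m\le e^{-m/n}$. Lemma 1 at $t=k$ and a union bound over the $2Ln$ pairs give

$$
\mathbb E D^2\le A^{4L}\delta^2+4G^2\cdot2Ln\,e^{-m/n}.
$$

This also holds for $m=0$, since $D\le2G$. Take $m=\lfloor\min\{\eta^{-1/2},\,k/(2L)\}\rfloor$. Then $\delta^2\le8G^2(L^2\eta+\beta^2)$. Since $e^{-u}\le u^{-2}$ for $u>0$, we also have

$$
e^{-m/n}\le e\big(e^{-1/(n\sqrt\eta)}+\rho^k\big)\le e\,(n^2\eta+\rho^k).
$$

Hence $\mathbb E D^2\le C(\eta+\beta^2+\rho^k)$. $\square$

### A.3 Proof of Theorem 2: convergence

Both $W^k$ and $Z^k$ are determined by the batches before iteration $k$. Conditionally on these batches, the averages in (2) are unbiased, so $g^k$ has mean $g(\mathcal V;W^k,Z^k)=\nabla\mathcal L(W^k)$. Writing $\widetilde g^k=g^k+(\widetilde g^k-g^k)$ and using $2\langle a,b\rangle\ge-\|a\|^2-\|b\|^2$, we get

$$
2\,\mathbb E\langle\nabla\mathcal L(W^k),\widetilde g^k\rangle\ge\mathbb E\|\nabla\mathcal L(W^k)\|^2-\mathbb E\|\widetilde g^k-g^k\|^2 .
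$$

Since $\nabla\mathcal L$ is $\gamma$-Lipschitz,

$$
\mathcal L(W^{k+1})\le\mathcal L(W^k)-\eta\langle\nabla\mathcal L(W^k),\widetilde g^k\rangle+\tfrac12\gamma\eta^2G^2 .
$$

We take expectations, sum over $k\in[N]$, and divide by $\eta N/2$:

$$
\mathbb E\|\nabla\mathcal L(W^R)\|^2\le\frac{2\Delta}{\eta N}+\gamma G^2\eta+\frac1N\sum_{k=1}^N\mathbb E\|\widetilde g^k-g^k\|^2 .
$$

Theorem 1 and $\sum_{k\ge1}\rho^k\le2Ln$ now give (6). Under (a) or (b), each of the four terms in (6) is at most $\varepsilon^2/4$, and Jensen's inequality completes the proof. $\square$

## Appendix B. More Details about the Setting

This appendix is not needed for the proofs. It explains why we state the update rule and the assumption as we do. Both examples use the cycle on four labeled nodes, uniformly sampled batches of one node, and two layers. The only parameter is a scalar $\theta$, and the first layer is $H^1_i=\theta$.

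### B.1 The Jacobians in backward passes

The proof of Shi et al. updates auxiliary variables by the full backward map $\phi$, without displaying the embeddings at which its Jacobian is evaluated. We use the temporary embeddings. One may instead use the exact embeddings and regard the backward maps as Lipschitz functions of $(W,V)$. Our proof then applies unchanged, since (1) still holds.

Their Equation (11), read literally, evaluates the Jacobian of an out-of-batch neighbor at its *incomplete* message from their Equation (10). This agrees with (3) when the Jacobian does not depend on the aggregated message. An example is a graph convolutional network with self-loops that stores pre-activations. In general, however, the literal rule need not converge.

**Example 1.** Let $H^2_j=\sin(H^1_{j-1}+H^1_{j+1})$ and $\ell(h)=h$, so that $\mathcal L(\theta)=\sin2\theta$. For the batch $\{i\}$, each neighbor of $i$ has incomplete message $\theta$ in place of $2\theta$. The literal rule gives $\overline V^1_i=\frac12\cos\theta$ and $\widetilde g=2\cos\theta$. Started at $\theta=\pi/2$, it never moves, whatever $\eta$ and $\beta_i$ are. Yet $\mathcal L'(\pi/2)=-2$, and all the sampling, Lipschitz, and boundedness conditions hold.

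### B.2 The first backward map

Without a continuity condition on $\psi$ beyond those that Shi et al. list, the conclusion of Theorem 2(a) can fail.

**Example 2.** Let $H^2_j=(H^1_j,\;2H^1_j-H^1_{j-1}-H^1_{j+1})$ and $\ell(a,b)=\frac12(a-1)^2+\frac89|b|^{9/8}$, so that $\mathcal L(\theta)=\frac12(\theta-1)^2$. Take $\theta>0$, exact initial historical values, and $\beta_i=\beta\in(0,1]$.

For the batch $\{i\}$, we have $\widehat H^2_i=(\theta,0)$, while both neighbors $j$ have $\widehat H^2_j=(\theta,\beta\theta)$. Therefore

$$
\widetilde g=\theta-1-2(\beta\theta)^{1/8}.
$$

This vanishes at some $\theta_\beta\in(1,4)$. Started there, LMC never changes the parameter or the stored embeddings, although $\mathcal L'(\theta_\beta)\ge2\beta^{1/8}$. For $\beta=c\varepsilon^4$ with any fixed $c>0$, this exceeds $\varepsilon$ once $\varepsilon$ is small. Every condition of Theorem 2 other than the one on $\psi$ holds, with $\gamma$, $G$, and $\Delta$ bounded independently of $\beta$.
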